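# A Convex Programming Estimate of the Savings from Divisible Pickups and Deliveries Among Random Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a single vehicle saves in the one-to-one pickup and delivery problem when the requests of a location may be served in separate visits. Experiments on small random instances have found average savings of up to about 15%, with savings even when capacity plays no role. We ask which property of the requests produces these savings and how they behave on large instances. Suppose that capacity is unrestrictive, that any acyclic set of requests is fixed, and that the $n$ locations are then drawn independently and uniformly from a square. With high probability, we determine the ratio between the two optimal costs up to a factor $O((\log n)^{1/4})$. The estimate comes from a compact convex program that depends on the requests only, and the exponent $1/4$ in its error cannot be reduced. For $m\le n^2$ requests drawn as in the standard test instances, the ratio is with high probability at least a constant times $\sqrt{m/n}$, at every capacity for which the single-visit problem is feasible. On these instances the savings therefore tend to 100% as the number of requests per location grows.

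**Keywords:** pickup and delivery problem • divisible pickups and deliveries • precedence constraints • probabilistic analysis

## 1. Introduction

We compare two versions of the single-vehicle one-to-one pickup and delivery problem. In the standard version (PDP), each location is visited exactly once. In the version with divisible pickups and deliveries, $(PD)^3$, the vehicle may return to a location to serve its requests separately.

Jargalsaikhan, Romeijnders, and Roodbergen (2021) solve both versions on random instances with up to 25 locations and report average savings of up to about 15%. They observe that savings persist when capacity is unrestrictive, and that they tend to increase with the number of requests per location. These observations raise a question that appears not to have been studied: *given only who ships to whom, can the savings be predicted?*

We answer this question for random locations by means of an index $\Phi$. Each location receives a window in a day of unit length, such that the origin of every request closes before its destination opens. Then $\Phi^2$ is the smallest possible sum of the reciprocal window lengths. It is not hard to turn such windows into a route. The difficulty is to show that no route does much better, although a route may exploit the realized locations and need not respect any fixed windows.

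We obtain the following results for $n$ independent uniform locations in the unit square.

- For every acyclic set of requests and unrestrictive capacity, the optimal PDP cost lies with high probability between constant multiples of $\Phi/(\log n)^{1/4}$ and $\Phi$. The optimal $(PD)^3$ cost is of order $\sqrt n$, so $\Phi/\sqrt n$ estimates the cost ratio (Theorems 1 and 2).
- The exponent $1/4$ in this estimate is best possible (Theorem 3).
- For $m\le n^2$ requests drawn as in the test instances of Jargalsaikhan, Romeijnders, and Roodbergen (2021), the savings are with high probability at least $1-O(\sqrt{n/m})$. This holds at every capacity for which the PDP is feasible (Theorems 4 and 5).
- For $m\le n^2$ random requests that follow a fixed ranking of the locations, and unrestrictive capacity, the expected cost ratio has exact order $\sqrt{1+m/n}$ (Theorem 4).

Section 2 discusses earlier work. Section 3 treats arbitrary acyclic requests, Section 4 treats random requests, and Section 5 states what remains open.

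## 2. Literature Review

Three lines of work are relevant: (1) savings from multiple visits, (2) route lengths under ordering constraints, and (3) the techniques on which our proofs build.

For vehicle routing with split deliveries, Archetti, Savelsbergh, and Speranza (2006) prove that the savings never exceed 50%. Nagy et al. (2015) analyze the savings from divisible service when every load starts or ends at the depot. For one-to-one requests, the evidence that we know of is computational. Our results show that no ceiling below 100% applies there, even on random instances.

With unrestrictive capacity, the PDP is a traveling salesman problem with precedence constraints. Without such constraints, a shortest tour through $n$ random points has length of order $\sqrt n$ (Few 1955; Beardwood, Halton, and Hammersley 1959). Stein (1978) treats disjoint origin–destination pairs. Rifki and Garaix (2023) treat consecutive time slots, which divide the points into layers, and obtain a sum of square roots. For general precedence constraints and worst-case metrics, Charikar et al. (1997) give negative results on approximability. We know of no earlier estimate of the random route length that covers every precedence structure. Table 1 compares these results.

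**Table 1.** Results on Route Lengths Under Ordering Constraints

| Reference | Constraints | Locations | Result |
|---|---|---|---|
| Beardwood et al. (1959) | None | Random | Asymptotic length |
| Stein (1978) | Disjoint pairs | Random | Length of order $\sqrt n$ |
| Rifki and Garaix (2023) | Layers | Random | Sum of square roots |
| Charikar et al. (1997) | Any acyclic | Worst case | Hardness, special cases |
| Jargalsaikhan et al. (2021) | Random, $n\le25$ | Random | Computed savings |
| This paper | Any acyclic | Random | Length within $O((\log n)^{1/4})$ |

Several ideas in our proofs come from elsewhere.

- The feasible window lengths form the chain polytope of Stanley (1986), whose volume-preserving transfer map we use in Lemma 3. Kahn and Kim (1995) optimize a different convex function over this polytope to estimate the number of feasible orders.
- Our upper bound extends the strip method of Few (1955).
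- Our lower bound uses the principle that a short curve is nearly straight at most scales (Jones 1990).
- The construction in Theorem 3 adapts the multiscale paths of Ganguly, Ginsburg, and Nam (2024) in critical last passage percolation. Baslingker, Spivak, and Virág (2026) show that the mean passage value in that planar model has order $n(\log n)^{3/4}$. There a directed path collects as much weight as it can, whereas our route must serve every point under an arbitrary partial order.

## 3. Problem Formulation and Bounds

Let $V=\{1,\dots,n\}$, with $n\ge2$, be the set of nodes. Node $v$ is located at $X_v\in[0,1]^2$, the depot is at the center, and travel costs are Euclidean distances. Each commodity $k\in K$ has an origin $o_k$, a destination $d_k\ne o_k$, and a weight $q_k$. A route starts and ends at the depot, and it carries each load unsplit and without intermediate unloading. Until Section 4.3, the capacity $Q$ is unrestrictive.

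Let $Z_{\rm PDP}$ be the optimal cost when every node is visited exactly once. Let $Z_{\rm DPD}$ be the optimal cost when every node is visited at least once. The *savings* are $1-Z_{\rm DPD}/Z_{\rm PDP}$.

The *request graph* $H$ has node set $V$ and an arc $(o_k,d_k)$ for each $k\in K$. The PDP is feasible exactly when $H$ is acyclic, which we assume. We write $u\prec v$ if $u\neq v$ and $H$ has a directed path from $u$ to $v$. An order of a subset of $V$ is *feasible* if it respects $\prec$, and $N(H)$ denotes the number of feasible orders of $V$.

In all probability statements, the $X_v$ are independent, uniform, and independent of the requests. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown.

### 3.1. Routes with Divisible Pickups and Deliveries

We begin with a standard counting bound.

**Lemma 1.** *With probability at least $1-2^{-n}$, we have $Z_{\rm PDP}\ge \frac n5\,N(H)^{-1/(2n)}$.*

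**Proof.** Fix an order and write each leg in polar coordinates. The probability that the first $n$ legs have total length at most $L$ is at most
$$
(2\pi)^n\int_{\ell\geq 0,\ \sum_i\ell_i\le L}\prod_i\ell_i\,d\ell=\frac{(2\pi)^nL^{2n}}{(2n)!}\le\Big(\frac{\pi e^2L^2}{2n^2}\Big)^n .
$$
Take $L=\frac n5N(H)^{-1/(2n)}$, sum over the feasible orders, and use $\pi e^2/50<1/2$. □

**Proposition 1.** *We always have $Z_{\rm DPD}\le C\sqrt n$. With probability at least $1-2^{-n}$, we also have $Z_{\rm DPD}\ge\sqrt n/5$.*

**Proof.** A shortest tour through the depot and all nodes has length $\tau\le C\sqrt n$ (Few 1955). Follow it to its last node while making all pickups, and retrace it while making all deliveries. This gives $Z_{\rm DPD}\le2\tau$. Shortcutting gives $Z_{\rm DPD}\ge\tau$. Finally, apply Lemma 1 to the instance without requests, whose optimal cost is $\tau$ and which has $n!\le n^n$ feasible orders. □

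The order of magnitude of $Z_{\rm DPD}$ thus does not depend on the requests. It remains to understand $Z_{\rm PDP}$.

### 3.2. Single-Visit Routes from Windows

A node that can be served during a long part of the route is cheap, because the vehicle is likely to pass close to it at some moment. The next definition charges each node accordingly. A single node counts as a directed path.

**Definition 1.** The *window index* $\Phi=\Phi(H)>0$ is given by
$$
\Phi^2=\min\Big\{\sum_{v\in V}\frac1{b_v}\ :\ b>0,\ \ \sum_{v\in P}b_v\le1\text{ for every directed path }P\text{ of }H\Big\}. \tag{1}
$$

The path constraints hold exactly when there are windows $[s_v,s_v+b_v]\subseteq[0,1]$ with $s_{o_k}+b_{o_k}\le s_{d_k}$ for all $k\in K$. To see this, open each window as early as possible. Hence (1) can be written as a convex program with $2n$ variables and $O(n+|K|)$ linear constraints. Since $b_v\le1$ and $b\equiv1/n$ is feasible, we have $\sqrt n\le\Phi\le n$.

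**Example 1.** Let the nodes form layers of sizes $n_1,\dots,n_r$, with a request from each node to every node of the next layer. Nodes in one layer have equal optimal window lengths, and the Cauchy–Schwarz inequality gives $\Phi=\sum_i\sqrt{n_i}$. A star therefore has $\Phi=1+\sqrt{n-1}$, whereas a path has $\Phi=n$, although both have $n-1$ requests. For a disjoint union of request graphs, the values of $\Phi^2$ add.

To construct routes, we use a *base curve* made of horizontal sweeps across the square in alternating directions, joined along the sides. Sweep $i=0,1,\dots$ is at the height obtained by reflecting the binary digits of $i$ about the binary point. These heights $0,\frac12,\frac14,\frac34,\dots$ are the van der Corput sequence. Any $2^r$ consecutive integers take all residues modulo $2^r$. Consequently,
$$
\text{any }2^r\text{ consecutive sweeps pass within }2^{-r}\text{ of every point of the square.} \tag{2}
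$$

**Theorem 1.** *For every acyclic $H$ and every placement of the nodes in the unit square, $Z_{\rm PDP}\le7\Phi+4$.*

**Proof.** Take optimal windows and let $T=\lceil\sqrt3\,\Phi\rceil$. Parametrize the first $T$ sweeps by $[0,T]$, so that sweep $i$ and its connecting move occupy $[i,i+1]$. This curve has length at most $2T$.

The open interval $(Ts_v,Ts_v+Tb_v)$ contains $g\ge Tb_v-2$ of the intervals $[i,i+1]$. If $g\ge1$, choose $r$ with $2^r\le g<2^{r+1}$. Then $Tb_v\le3\cdot2^r$, so by (2) the curve comes within $3/(Tb_v)$ of $X_v$ during this open interval. If $g=0$, the same is true because $3/(Tb_v)\ge3/2>\sqrt2$.

Serve $v$ by a round trip from such a point of the curve. The windows ensure that the resulting order is feasible. After connecting the depot and shortcutting, the cost is at most
$$
2T+\frac{6\Phi^2}{T}+\sqrt2\le7\Phi+4 .\qquad\square
$$

### 3.3. A Lower Bound for Every Acyclic Request Graph

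Counting feasible orders is not enough to complement Theorem 1.

**Example 2.** Let $H$ consist of a path on $r=\lfloor n/\log n\rfloor$ nodes and $n-r$ isolated nodes. Then $N(H)=n!/r!\ge(n/e^2)^n$, so Lemma 1 gives a bound of order $\sqrt n$ only. In contrast, $\Phi\ge r$.

We therefore examine the route at many scales. We first show that a short route through random points must either keep nodes waiting or turn sharply. We then show that the total amount of waiting and turning, summed over all scales, is limited.

#### 3.3.1. Waiting and Turning

**Definition 2.** Let $v_1,\dots,v_M$ be a feasible order of $S\subseteq V$, and let $v_0=v_{M+1}$ denote the depot. Put $\ell_i=|X_{v_i}-X_{v_{i-1}}|$ and $t_{v_i}=\ell_1+\dots+\ell_i$. The *wait* and the *detour* of a node are
$$
w_v=t_v-\max\big(\{0\}\cup\{t_u:u\in S,\ u\prec v\}\big),\qquad
h_{v_i}=\ell_i+\ell_{i+1}-|X_{v_{i+1}}-X_{v_{i-1}}| .
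$$
We write $W=\sum_{v\in S}\sqrt{w_v}$ and $Y=\sum_{v\in S}\sqrt{h_v}$, and we let $L=\sum_{i=1}^{M+1}\ell_i$ be the route length.

Thus $w_v$ is the distance driven between the moment at which $v$ becomes available and its visit. The detour $h_v$ is the distance saved by skipping $v$.

**Lemma 2.** *Let $\theta_i\in[-\pi,\pi]$ be the turning angle at $v_i$. For fixed $\ell_i,\ell_{i+1}>0$ and any $\eta>0$,*
$$
\int_{-\pi}^{\pi}e^{-\sqrt{h_{v_i}}/\eta}\,d\theta_i\le\sqrt2\,\pi\eta\,\sqrt{\frac{\ell_i+\ell_{i+1}}{\ell_i\ell_{i+1}}}.
$$

**Proof.** By the law of cosines and the inequality $1-\cos\theta\ge2\theta^2/\pi^2$,
$$
h_{v_i}=\frac{2\ell_i\ell_{i+1}(1-\cos\theta_i)}{\ell_i+\ell_{i+1}+|X_{v_{i+1}}-X_{v_{i-1}}|}\ge\frac{2\theta_i^2}{\pi^2}\cdot\frac{\ell_i\ell_{i+1}}{\ell_i+\ell_{i+1}} .
$$
Insert this bound and integrate over the real line. □

**Lemma 3.** *Fix $S\subseteq V$ with $|S|=M\ge2$. With probability at least $1-CM^2e^{-M}$, every feasible order of $S$ satisfies*
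$$
W^2\,Y\,\sqrt L\ \ge\ c\,M^{7/2}. \tag{3}
$$

**Proof.** Fix $\omega,\eta,\delta>0$, and consider
$$
F=\sum_{\text{feasible orders of }S}\mathbf 1\{L\le\delta M\}\,e^{-W/\omega-Y/\eta}.
$$
For a given order, describe the locations by $\ell_1,\dots,\ell_M$, the direction of the first leg, and $\theta_1,\dots,\theta_{M-1}$. The Jacobian is $\prod_{i=1}^M\ell_i$. We may restrict the integration to $\ell_1\le1$ and $\sum_{i\le M}\ell_i\le\delta M$, and we drop all other restrictions.

The waits do not depend on the angles. We omit $\sqrt{h_{v_M}}$ from $Y$ and integrate out the angles by Lemma 2. Together with the Jacobian, this leaves a factor of at most
$$
2\pi(\sqrt2\,\pi\eta)^{M-1}\sqrt{\ell_1\ell_M}\prod_{i=1}^{M-1}\sqrt{\ell_i+\ell_{i+1}}\ \le\ 2\pi(\sqrt2\,\pi\eta)^{M-1}(2\delta)^{M/2}.
$$
Here we applied the arithmetic–geometric mean inequality to the $M$ numbers $\ell_1+\ell_2,\dots,\ell_{M-1}+\ell_M,\ell_M$, whose sum is at most $2\delta M$.

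Next, the map $\ell\mapsto t$ preserves volume and sends different orders to the disjoint cones $\{0<t_{v_1}<\dots<t_{v_M}\}$. On each cone, the map $t\mapsto w$ is linear and triangular with unit diagonal. It is injective on the union of the cones, because $t$ can be recovered from $w$ by recursion along $\prec$. Therefore
$$
\sum_{\text{feasible orders}}\int_{\ell\geq 0} e^{-W/\omega}\,d\ell\le\Big(\int_0^\infty e^{-\sqrt w/\omega}\,dw\Big)^M=(2\omega^2)^M .
$$
Combining the two estimates gives $\mathbb E F\le(\sqrt2/\eta)(4\pi\omega^2\eta\sqrt\delta)^M$.

If some feasible order has $W\le\omega M$, $Y\le\eta M$, and $L\le\delta M$, then $F\ge e^{-2M}$. By Markov's inequality, this event has probability at most $(\sqrt2/\eta)\kappa^M$, where $\kappa=4\pi e^2\omega^2\eta\sqrt\delta$. When $\kappa\le1/e$, this is at most
$$
(\sqrt2/\eta)\,\kappa^2e^{2-M}=C\omega^4\eta\delta\,e^{-M}. \tag{4}
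$$

Now suppose that an order violates (3). Round the almost surely positive numbers $W/M$, $Y/M$, and $L/M$ up to integer powers of two, denoted $\omega$, $\eta$, and $\delta$. If the constant in (3) is small enough, then $\kappa\le1/e$. Since $w_v\le L\le3M$ and $h_v\le2\sqrt2$, we also have $\omega\le2\sqrt{3M}$, $\eta\le4$, and $\delta\le6$. The sum of (4) over all such powers of two is at most $CM^2e^{-M}$. □

#### 3.3.2. Summing over Scales

The sets $S$ to which we apply Lemma 3 come from the dual of (1).

**Lemma 4.** *There is a random directed path $\Gamma$ of $H$ such that the probabilities $a_v=\Pr(v\in\Gamma)$ satisfy $a_v\ge n^{-2}$ and $\sum_v\sqrt{a_v}=\Phi$.*

**Proof.** The minimum in (1) is attained, because the objective tends to infinity when any $b_v$ tends to zero. The optimality conditions provide multipliers $\lambda_P\ge0$, supported on tight paths, with $b_v^{-2}=\sum_{P\ni v}\lambda_P$. Multiplying by $b_v$ and summing gives $\sum_P\lambda_P=\Phi^2$. Let $\Gamma=P$ with probability $\lambda_P/\Phi^2$. Then $a_v=(b_v\Phi)^{-2}$, which implies both claims. □

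Put $J=\lfloor\log_2n\rfloor+1$, and define
$$
S_j=\{v:a_v>4^{-j}\},\qquad \sigma_j=2^{-j}|S_j|.
$$
The sets $\emptyset=S_0\subseteq\dots\subseteq S_J=V$ depend on $H$ only. If $j(v)$ is the first index with $v\in S_j$, then $2^{-j(v)}<\sqrt{a_v}\le2^{1-j(v)}$. Node $v$ contributes between $2^{-j(v)}$ and $2^{1-j(v)}$ to $\sum_j\sigma_j$. Hence
$$
\Phi/2\le\sum_{j=1}^J\sigma_j\le2\Phi. \tag{5}
$$

**Lemma 5.** *Take any placement and any feasible PDP route, of length $L$. Let $W_j$, $Y_j$, and $L_j$ be the quantities of Definition 2 for the order induced on $S_j$, taken to be zero if $S_j$ is empty. Then*
$$
\text{(i)}\ \ \sum_{j=1}^J2^{-3j/2}W_j\le C\sqrt{\Phi L},\qquad\qquad
\text{(ii)}\ \ \sum_{j=1}^J2^{-j/2}Y_j\le C\sqrt{\Phi L}.
$$

**Proof.** (i) In this part, expectations are over $\Gamma$. For $u\in\Gamma$, let $g_u$ be the distance driven on the full route from the preceding node of $\Gamma$ to $u$. For the first node of $\Gamma$, measure from the depot. Then $\sum_{u\in\Gamma}g_u\le L$.

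Let $v\in\Gamma\cap S_j$. Shortcutting does not increase distances. Hence the wait $w_v$ in $S_j$ is at most the distance driven on the full route since the preceding node of $\Gamma\cap S_j$, or since the depot if there is none. It follows that $\sqrt{w_v}\le\sqrt{g_v}+\sum_u\sqrt{g_u}$, where $u$ ranges over the run of nodes of $\Gamma\setminus S_j$ immediately before $v$.

These runs are disjoint. Moreover, $1/a_v<4^j\le1/a_u$ for $v\in S_j$ and $u\notin S_j$. Thus
$$
W_j=\mathbb E\sum_{v\in\Gamma\cap S_j}\frac{\sqrt{w_v}}{a_v}\le\mathbb E\sum_{u\in\Gamma}\min\{4^j,1/a_u\}\sqrt{g_u}.
$$
Splitting the sum at $4^j=1/a$ into two geometric series gives $\sum_j2^{-3j/2}\min\{4^j,1/a\}\le5a^{-1/4}$. By the Cauchy–Schwarz inequality and Lemma 4,
$$
\sum_j2^{-3j/2}W_j\le5\,\mathbb E\sum_{u\in\Gamma}a_u^{-1/4}\sqrt{g_u}\le5\Big(\mathbb E\sum_{u\in\Gamma}a_u^{-1/2}\Big)^{1/2}\sqrt L=5\sqrt{\Phi L}.
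$$

(ii) We have $0=L_0\le\dots\le L_J=L$. Fix $1\le i\le j$ and consider the route on $S_j$. Delete the nodes of $S_i\setminus S_{i-1}$ that occupy odd positions. No two of them are adjacent, so the length decreases by exactly the sum of their detours. The remaining route contains $S_{i-1}$ in the same order and has length at least $L_{i-1}$.

The same holds for even positions. The detours in $S_j$ of the nodes of $S_i\setminus S_{i-1}$ therefore sum to at most $2(L_j-L_{i-1})$, and
$$
Y_j\le\sum_{i=1}^j\sqrt{2|S_i|(L_j-L_{i-1})}.
$$
Write $j=i+r$, and note that $\sum_i(L_{i+r}-L_{i-1})\le(r+1)L$. By the Cauchy–Schwarz inequality and (5),
$$
\sum_j2^{-j/2}Y_j\le\sum_{r\ge0}2^{-r/2}\sum_{i=1}^{J-r}\sqrt{2\sigma_i(L_{i+r}-L_{i-1})}\le2\sqrt{\Phi L}\,\sum_{r\ge0}2^{-r/2}\sqrt{r+1}.
$$
The last series converges. □

These estimates combine to give the main result.

**Theorem 2.** *There are absolute constants $c,C,n_0$ with the following property. Let $H$ be any acyclic request graph on $n\ge n_0$ nodes, let capacity be unrestrictive, and let the locations be independent and uniform. With probability at least $1-e^{-\sqrt n/8}$,*
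$$
\frac{c\,\Phi}{(\log n)^{1/4}}\le Z_{\rm PDP}\le C\Phi
\qquad\text{and}\qquad
\frac{c}{(\log n)^{1/4}}\cdot\frac{\Phi}{\sqrt n}\le\frac{Z_{\rm PDP}}{Z_{\rm DPD}}\le C\,\frac{\Phi}{\sqrt n}.
$$

**Proof.** Let $\mathcal J$ be the set of indices $j\ge1$ with $|S_j|\ge\sqrt n/4$. The other indices contribute at most $\sqrt n/4\le\Phi/4$ to the sum in (5). Hence $\sum_{j\in\mathcal J}\sigma_j\ge\Phi/4$.

Suppose that Proposition 1 gives both of its bounds and that (3) holds for every $S_j$ with $j\in\mathcal J$. This fails with probability at most $2^{-n}+CJn^2e^{-\sqrt n/4}$, which is at most $e^{-\sqrt n/8}$ for large $n$.

Take an optimal PDP route, of length $L$, and put $A_j=2^{-3j/2}W_j$ and $B_j=2^{-j/2}Y_j$. Dividing (3) by $2^{7j/2}$ and using $L_j\le L$, we obtain
$$
c\,\sigma_j^{7/2}\le A_j^2B_j\sqrt L\le(A_j+B_j)^3\sqrt L,\qquad j\in\mathcal J .
$$
Take cube roots and sum. Hölder's inequality on the left and Lemma 5 on the right give
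$$
\frac{(\Phi/4)^{7/6}}{|\mathcal J|^{1/6}}\le\sum_{j\in\mathcal J}\sigma_j^{7/6}\le C\,\Phi^{1/2}L^{2/3}.
$$
Thus $L\ge c\,\Phi\,|\mathcal J|^{-1/4}\ge c\,\Phi/(\log n)^{1/4}$. The remaining bounds follow from Theorem 1 and Proposition 1. □

In particular, the savings stay bounded away from 100% with high probability if $\Phi=O(\sqrt n)$. They tend to 100% in probability if $\Phi/(\sqrt n\,(\log n)^{1/4})\to\infty$.

**Remark 1.** If the optimal window lengths differ by a factor of at most $B$, then $j(v)$ takes at most $2+\log_2B$ values. These indices alone give the lower bound in (5), so $\log n$ may be replaced by $2+\log_2B$ in Theorem 2. For bounded $B$, the estimate is exact up to a constant factor.

**Remark 2.** Program (1) can be solved to within a constant factor in polynomial time. The construction of Theorem 1 is therefore, with high probability, a polynomial-time $O((\log n)^{1/4})$-approximation for the traveling salesman problem on uniform random points under any fixed acyclic precedence constraints.

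**Remark 3.** Suppose that only the nodes of a set $R$, chosen before the locations are drawn, may be revisited. Let $H_R$ be obtained from $H$ by deleting all arcs that meet $R$. The optimal cost then lies between $Z_{\rm PDP}(H_R)$ and $3Z_{\rm PDP}(H_R)$. The lower bound follows by shortcutting. For the upper bound, add a pickup tour of $R$ at the start and a delivery tour of $R$ at the end. Hence $\Phi(H_R)$ estimates the cost under partial divisibility.

### 3.4. The Exponent Is Best Possible

The route of Theorem 1 pays for a round trip to each node. It can be cheaper to bend the sweeps slightly so that they pass through the nodes. When this is done at many scales, it gains almost the entire factor $(\log n)^{1/4}$.

**Theorem 3.** *For infinitely many $n$, there is an acyclic request graph on $n$ nodes with*
$$
\mathbb E\,Z_{\rm PDP}\le C\,\Phi\,\frac{(\log\log n)^2}{(\log n)^{1/4}} .
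$$

**Proof.** In this proof, $J$ is a large integer and $T=4^J$. Let $D$ be the power of two with $\sqrt J(\log J)^4\le D<2\sqrt J(\log J)^4$. The graph has components $j=J+1,\dots,2J$. Component $j$ is layered as in Example 1, with $T2^{-j}$ layers of $n_j=4^j/D$ nodes each. Then $\Phi^2=JT^2/D$ and $16^J/D\le n\le2\cdot16^J/D$. It thus suffices to prove $\mathbb E Z_{\rm PDP}\le CT$.

Give each layer of component $j$ an independent Poisson process of intensity $2n_j$ on $[0,1]\times\mathbb R$. If every layer has enough points in the square, choose its $n_j$ locations at random among them. Otherwise, draw all locations afresh. The locations are then independent and uniform. The second case has probability at most $ne^{-n_{J+1}/4}$ and cost at most $3n$, so its contribution is negligible.

We build a curve in rounds $0,\dots,T-1$. The layers of component $j$ are *active* one after another, each for $2^j$ rounds. It suffices to pass through every Poisson point in the square while its layer is active. Round $i$ consists of sweep $i$ of the base curve and one *bent sweep*. Connecting moves cost $O(1)$ per round.

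*Construction of a bent sweep.* Let $r_j=2^{1-j}\log J$. Start from the constant function $f_J=\xi$ on $[0,1]$, where $\xi$ is a fresh uniform variable on $[-1,1]$. For $j=J+1,\dots,2J$, inspect the process of the active layer of component $j$ in the tube
$$
\{(x,y):0\le x\le1,\ 0\le y-f_{j-1}(x)\le r_j\}.
$$
On any part of the tube that was inspected earlier for this layer, use independent dummy Poisson points of the same intensity instead. Let $f_j$ linearly interpolate $(0,\xi)$, $(1,\xi)$, and all points found so far in this round. Then $0\le f_j-f_{j-1}\le r_j$. The bent sweep is the graph of $f_{2J}$.

Each tube is determined by the preceding steps. Hence, in the coordinates $(x,y-f_{j-1}(x))$, the points found form a Poisson process on $[0,1]\times[0,r_j]$ that is independent of those steps. The tubes of different rounds are therefore independent, and each $f_j-\xi$ is independent of $\xi$.

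*Points missed by the bent sweeps.* Since $\sum_jr_j\le1$, a fixed point of the square lies in a given tube of component $j$ with probability $r_j/2$. It avoids all $2^j$ tubes of a layer with probability at most $1/J$. The process is still Poisson on the uninspected region, so a layer has at most $2n_j/J$ missed points in expectation.

By (2), each missed point can be served from a straight sweep, while its layer is active, at cost at most $2^{1-j}$. The expected total cost of these trips is at most
$$
\sum_jT2^{-j}\cdot\frac{2n_j}{J}\cdot2^{1-j}=\frac{4T}{D}.
$$

*Length of a bent sweep.* The function $\psi(s)=\sqrt{1+s^2}$ satisfies
$$
\psi(s+u)\le\psi(s)+\psi'(s)u+\min\{u^2,2|u|\}.
$$
Apply this with $s=f_{j-1}'$ and $u=f_j'-f_{j-1}'$. The linear term integrates to zero over each linear piece of $f_{j-1}$, because $f_j=f_{j-1}$ at its endpoints. A linear piece of $f_j$ of width $x$ has $|u|\le r_j/x$. It thus contributes at most $\min\{r_j^2/x,2r_j\}$ to the increase in length.

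The breakpoints of $f_j$ form a Poisson process on $[0,1]$ of rate $\rho=\sum_{i=J+1}^j2n_ir_i\ge1$, and
$$
\varepsilon:=\rho r_j\le\frac{16}{\sqrt J(\log J)^2}.
$$
For $x<1$, the expected number of pieces with width in $dx$ is at most $(2\rho+\rho^2)e^{-\rho x}dx\le3\rho^2e^{-\rho x}dx$. A piece of width one causes no increase. Substituting $y=\rho x$, the expected increase at step $j$ is at most
$$
3\int_0^\infty e^{-y}\min\{\varepsilon^2/y,2\varepsilon\}\,dy\le C\varepsilon^2\log(1/\varepsilon)\le C/J .
$$
There are $J$ steps, so a bent sweep has expected length $O(1)$. The whole curve has expected length $O(T)$, and shortcutting it gives a feasible PDP route. □

## 4. Results for Random Requests

### 4.1. Test Instances

We consider two ways of drawing $m$ requests, where $1\le m\le n^2$. In both, a pair may be drawn more than once.

The *sequential generator* proposes independent uniform ordered pairs of distinct nodes. It keeps a proposal unless it closes a directed cycle, and it stops when $m$ have been kept. This models the class 2 instances of Hernández-Pérez and Salazar-González (2009), on which Jargalsaikhan, Romeijnders, and Roodbergen (2021) measure the savings. We do not round distances.

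The *ranked generator* draws $m$ independent uniform unordered pairs and directs each from the lower to the higher label.

Below, "with high probability" means with probability tending to one as $n\to\infty$, uniformly in $m$.

**Lemma 6.** *For both generators, $N(H)\le(10n^2/m)^n$ with high probability.*

**Proof.** Consider the sequential generator. After $i$ proposals, let $N_i$ be the number of feasible orders, and let $I_i$ be the number of unordered pairs that are unrelated under $\prec$.

Fix one feasible order. Every feasible order can be built by inserting the nodes in this fixed sequence. When a node is inserted, only nodes unrelated to it may lie after it. Its number of possible positions is thus at most one plus the number of unrelated nodes inserted earlier. The arithmetic–geometric mean inequality gives $N_i\le(1+I_i/n)^n$.

A proposal between related nodes leaves $N_i$ unchanged. For an unrelated pair, the two directions are equally likely and divide the feasible orders between them. Hence
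$$
\mathbb E[N_{i+1}\mid\text{past}]=N_i\Big(1-\frac{I_i}{n(n-1)}\Big).
$$
Fix $2\le x\le n$. As long as $N_i>x^n$, we have $I_i\ge nx/2$. Since $N_i$ never increases, each proposal multiplies the expectation of $N_i\mathbf 1\{N_i>x^n\}$ by at most $e^{-x/(2n)}$. Starting from $N_i\le(2x)^n$, a further $\lceil4n^2/x\rceil\le5n^2/x$ proposals therefore bring the count down to at most $x^n$, except with probability at most $2^ne^{-2n}\le e^{-n}$.

Let $x_0=10n^2/m$. If $x_0\ge n$, there is nothing to prove. Otherwise, start from $N_0\le n^n$ and apply this step to all values $x=2^rx_0\le n$, with $r\ge0$, in decreasing order. This uses at most $10n^2/x_0=m$ proposals, and the generator makes at least that many. The failure probability is at most $e^{-n}\log_2n$.

For the ranked generator, we count inversions as in Alon et al. (1994). Put $p=m/\binom n2$. An order with $i$ inversions is feasible with probability at most $e^{-pi}$. The generating function of inversions gives
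$$
\mathbb E\,N(H)\le\prod_{r=1}^n\sum_{i=0}^{r-1}e^{-pi}\le(1+1/p)^n\le\big(3n^2/(2m)\big)^n .
$$
Markov's inequality completes the proof. □

### 4.2. Unrestrictive Capacity

**Theorem 4.** *Let capacity be unrestrictive and $1\le m\le n^2$.*

*(i) For both generators, $Z_{\rm PDP}/Z_{\rm DPD}\ge c\sqrt{1+m/n}$ with high probability.*

*(ii) For the ranked generator, $\mathbb E[Z_{\rm PDP}/Z_{\rm DPD}]\le C\sqrt{1+m/n}$.*

*(iii) For the sequential generator with $m\le(1-\epsilon)n$, where $0<\epsilon<1$, the expected ratio is bounded by a constant that depends on $\epsilon$ only.*

**Proof.** Lemmas 1 and 6 give $Z_{\rm PDP}\ge\max\{\sqrt n/5,\sqrt m/16\}$ with high probability. Together with Proposition 1, this proves (i).

No leg of a route is longer than $Z_{\rm DPD}$, so the ratio never exceeds $n+1$. By Theorem 1 and Proposition 1, its expectation is therefore at most $C(\mathbb E\Phi^2/n)^{1/2}$. Let $p(v)$ be the largest number of nodes on a directed path through $v$. Then $b_v=1/p(v)$ is feasible in (1), so $\Phi^2\le\sum_vp(v)$.

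For the ranked generator, a set of nodes can form a directed path in one order only. The expected number of paths with $r$ arcs through $v$ is thus at most
$$
\binom{n-1}{r}\Big(m\Big/\binom n2\Big)^r\le\frac{(2m/n)^r}{r!}.
$$
This is at most $2^{-r}$ for $r\ge4em/n$. Hence $\mathbb E\,p(v)\le2+4em/n$, which proves (ii).

For (iii), we may assume that $n$ is large. Consider the multigraph of the first $m'=\lfloor(1-\epsilon/2)n\rfloor$ proposals. Its expected number of directed cycles is at most $\sum_{r\ge2}(m'/(n-1))^r=O(1)$. Each rejected proposal is the latest arc of such a cycle. By Markov's inequality, the generator therefore needs more than $m'$ proposals with probability $O(1/n)$. As $\Phi\le n$, this event contributes $O(n)$ to $\mathbb E\Phi^2$.

Otherwise, $H$ is contained in this multigraph. There the expected number of paths with $r$ arcs through $v$ is at most $(r+1)(1-\epsilon/2)^r$, which is summable in $r$. Hence $\mathbb E\Phi^2=O(n)$. □

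### 4.3. Restrictive Capacity

A finite capacity makes the $(PD)^3$ more expensive and might be expected to remove the savings. However, any capacity that admits a single-visit route is already large. In this section, a $(PD)^3$ route may traverse an arc repeatedly. This corresponds to using parallel arcs in the formulation of Jargalsaikhan, Romeijnders, and Roodbergen (2021).

**Theorem 5.** *Draw $1\le m\le n^2$ requests by the sequential generator, with any weights in $\{1,\dots,5\}$. With high probability, every capacity $Q$ for which the PDP is feasible satisfies*
$$
\frac{Z_{\rm PDP}(Q)}{Z_{\rm DPD}(Q)}\ge c\sqrt{m/n}.
$$

**Proof.** The ratio is at least one, so we may assume that $m\ge64n$. Fix a set $A$ of $\lfloor n/2\rfloor$ nodes. A proposal leads from $A$ to $V\setminus A$ with probability at least $1/4$. By the Chernoff bound, at least $m/8$ of the first $m$ proposals do so, except with probability at most $e^{-m/32}\le e^{-2n}$. With high probability, this holds for all such sets $A$ simultaneously.

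Now let $A$ consist of the first $\lfloor n/2\rfloor$ nodes of a feasible PDP route. No request enters $A$ from outside. Hence no proposal from $A$ to $V\setminus A$ closed a cycle, and all of them were kept. Their loads are all on board when the vehicle leaves $A$, so $Q\ge m/8$.

Divide the requests into at most 80 groups of at most $\lfloor m/40\rfloor$ requests. Each group fits into the vehicle. Serving the groups one after another by the route of Proposition 1 gives $Z_{\rm DPD}(Q)\le C\sqrt n$. A capacity constraint cannot decrease $Z_{\rm PDP}$, so $Z_{\rm PDP}(Q)\ge\sqrt m/16$ with high probability by Lemmas 1 and 6. □

## 5. Discussion

For uniform random locations and unrestrictive capacity, the value of divisible pickups and deliveries is governed by how narrow the requests force the service windows to be. Program (1) measures this for every acyclic request graph, with an error factor whose logarithmic exponent is exactly $1/4$. Our results also give asymptotic counterparts to the two observations of Jargalsaikhan, Romeijnders, and Roodbergen (2021). Savings need no capacity restriction, and on their type of instance they approach 100% as the number of requests per location grows.

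Three limitations remain. First, our constants are too coarse to predict percentages on instances with 25 locations. Second, for the sequential generator we prove a matching upper bound only when $m\le(1-\epsilon)n$. For larger $m$, the cost ratio could grow faster than $\sqrt{m/n}$. Third, Theorem 2 assumes unrestrictive capacity. An index that covers arbitrary request graphs under a binding capacity would be a natural next step.

## References

Alon N, Bollobás B, Brightwell G, Janson S (1994) Linear extensions of a random partial order. *Ann. Appl. Probab.* 4(1):108–123.

Archetti C, Savelsbergh MWP, Speranza MG (2006) Worst-case analysis for split delivery vehicle routing problems. *Transportation Sci.* 40(2):226–234.

Baslingker J, Spivak D, Virág B (2026) The shape function of last passage percolation up to constants. Preprint, arXiv:2611.24319.

Beardwood J, Halton JH, Hammersley JM (1959) The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55(4):299–327.

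Charikar M, Motwani R, Raghavan P, Silverstein C (1997) Constrained TSP and low-power computing. *Algorithms and Data Structures (WADS 1997)*, Lecture Notes in Computer Science, vol. 1272 (Springer, Berlin), 104–115.

Few L (1955) The shortest path and the shortest road through $n$ points. *Mathematika* 2(2):141–144.

Ganguly S, Ginsburg V, Nam K (2024) Last passage percolation in hierarchical environments. Preprint, arXiv:2411.08018.

Hernández-Pérez H, Salazar-González JJ (2009) The multi-commodity one-to-one pickup-and-delivery traveling salesman problem. *Eur. J. Oper. Res.* 196(3):987–995.

Jargalsaikhan B, Romeijnders W, Roodbergen KJ (2021) A compact arc-based ILP formulation for the pickup and delivery problem with divisible pickups and deliveries. *Transportation Sci.* 55(2):336–352.

Jones PW (1990) Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102:1–15.

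Kahn J, Kim JH (1995) Entropy and sorting. *J. Comput. System Sci.* 51(3):390–399.

Nagy G, Wassan NA, Speranza MG, Archetti C (2015) The vehicle routing problem with divisible deliveries and pickups. *Transportation Sci.* 49(2):271–294.

Rifki O, Garaix T (2023) Traveling salesman problem with time slots: Asymptotic analysis and resolution algorithm. Preprint, arXiv:2303.13998.

Stanley RP (1986) Two poset polytopes. *Discrete Comput. Geom.* 1:9–23.

Stein DM (1978) An asymptotic, probabilistic analysis of a routing problem. *Math. Oper. Res.* 3(2):89–101.
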